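# A One-Step Lyapunov Proof of Saddle Point Escape for Noisy Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Qin, Cantoni, and Pu that noisy distributed gradient descent (**NDGD**) ends near a common local minimizer with high probability. Saddle-point escape follows from a one-step drift inequality for an explicit potential, without coupled trajectories or localization near saddle points. The step-size, noise level, and iteration count are unchanged. The local regularity assumption is not needed, and the accuracy improves from $O(\sqrt\alpha)$ to $O(\alpha)$ in the step-size $\alpha$. One constant in the original consensus bound is shown by example to be incorrect, and that bound is proved with the constant corrected.

## I. Introduction

In distributed optimization, $m\ge2$ agents on a graph cooperate to minimize

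$$f(x)=\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n,$$

where the smooth and possibly non-convex function $f_i$ is known only to agent $i$. In **NDGD**, agent $i$ updates its copy of the decision vector by

$$\hat x_i^{k+1}=\sum_{j=1}^m w_{ij}\hat x_j^k-\alpha\big(\nabla f_i(\hat x_i^k)+\xi_i^k\big),\tag{1}$$

with mixing matrix $W=(w_{ij})$, step-size $\alpha$, and Gaussian noise $\xi_i^k$.

Qin, Cantoni, and Pu [1] show that (1) visits an approximate second-order stationary point. Their main result is that the last iterate is close to a local minimizer of $f$. The proof uses fifteen lemmas and a variant of Azuma's inequality. Most of the work arises because the objective need not decrease in one step near a saddle point, so two coupled trajectories are followed for many steps.

We measure progress by a quantity that does decrease in one step. Let $g$ be the gradient and $A$ the negative part of the Hessian. To first order, a gradient step multiplies $Ag$ by $I+\alpha A$, which cannot shorten it. The noise then increases a smoothed length of $Ag$ in expectation, by convexity. Subtracting a small multiple of this length from the objective gives a potential with negative drift wherever approximate second-order stationarity fails.

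### A. Main contributions

- We prove both theorems of [1] from three lemmas, using no result of [1]. The whole saddle-point analysis is Lemma III.2, which concerns a single iteration.
- We remove the local regularity assumption and obtain accuracy $O(\alpha)$. The failure probability is exponentially small, and all thresholds are uniform in the initial point.
- We correct the consensus radius. As printed in [1], it uses a bound on pairwise gradient differences where a bound on their stacked deviation from the mean is needed. We give a counterexample to the printed version and determine, up to a case of equality, when the printed agent-wise bound holds.

### B. Related work

Finite-time escape is usually proved over blocks of iterations. One approach compares the algorithm with its dynamics on a local quadratic model [2], [3]. Another combines coupled trajectories with an "improve or localize" estimate [4], [5], and [1] follows this approach. Our argument needs neither. It does not aim at the polylogarithmic dimension dependence of [4], [5].

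The closest earlier idea is due to Zhang, Liang, and Charikar [6]. They project the gradient onto the negative eigenspace of the Hessian to build a vector field with negative divergence near saddle points. This bounds a restricted Cheeger constant and, through a conductance argument, a hitting time for Langevin dynamics. Here a similar vector enters a Lyapunov function for the iteration itself. One-step drift estimates near unstable points go back to Pemantle [7], whose function is local and is built from an invariant manifold. Exponentiating a drift inequality to obtain tail bounds is classical [8].

The network estimates are standard. The penalized objective below, and the treatment of the average as inexact gradient descent, appear in [9], [10]. The compactness step in Theorem III.2 follows [1], [11]. Proposition V.1 parallels an expansion obtained in [12] for strongly convex objectives.

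### C. Paper Organization

Section II fixes the setting. Section III states three lemmas and deduces the theorems. Section IV proves the lemmas. Section V examines the consensus constant and is not needed for the theorems. Section VI concludes.

### D. Notation

Norms are Euclidean or spectral, and $d=mn$. For $\hat x=(\hat x_1,\dots,\hat x_m)\in\mathbb R^d$, write $\bar x=\frac1m\sum_i\hat x_i$ and $\Pi\hat x=\hat x-\mathbf 1\otimes\bar x$. Thus $\Pi$ is an orthogonal projection. Let $\hat W=W\otimes I_n$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the functions $f_i$, the matrix $W$, and the constants in the assumptions. The same holds for constants in $O(\cdot)$ and $\asymp$, and for the threshold in the phrase "for large $\rho$". None depends on the initial point.

## II. Assumptions and Preliminary Results

### A. Definitions and Assumptions

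The following assumptions are those of [1]. The first five are in force throughout.

**Assumption II.1 (Lipschitz continuity).** Each $\nabla f_i$ is $L$-Lipschitz and each $\nabla^2f_i$ is $M$-Lipschitz, with $L,M>0$.

**Assumption II.2 (Coercivity).** Each $f_i(x)$, and also $\|\nabla f(x)\|$, tends to infinity as $\|x\|\to\infty$.

**Assumption II.3 (Bounded gradient disagreement).** $\|\nabla f_i(x)-\nabla f_j(x)\|\le D$ for all $i,j,x$.

**Assumption II.4 (Network).** The graph is connected, and $W$ is positive on its edges and on the diagonal, and zero elsewhere. Moreover, $W$ is symmetric, $0\prec W\preceq I$, and $\ker(I-W)=\operatorname{span}\{\mathbf 1\}$. Its second-largest eigenvalue is denoted by $\lambda_2$.

**Assumption II.5 (Random perturbation).** The stacked vectors $\xi^k$, $k\ge0$, are independent with law $\mathcal N(0,\sigma^2I_d)$.

**Assumption II.6 (Strict saddle).** If $\nabla f(x)=0$, then $\lambda_{\min}(\nabla^2f(x))\ne0$.

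Let $\mathcal X^\star=\{x:\nabla f(x)=0,\ \nabla^2f(x)\succ0\}$. Let $D_*$ be any constant such that

$$\|\Pi(\nabla f_1(x),\dots,\nabla f_m(x))\|\le D_*\quad\text{for all }x.\tag{2}$$

The identity $\|\Pi\hat y\|^2=\frac1m\sum_{i<j}\|\hat y_i-\hat y_j\|^2$ shows that $D_*=D\sqrt{(m-1)/2}$ is always admissible.

Adding constants to the $f_i$ does not affect (1), so we normalize $\min f_i=0$. The initial point $\hat x^0=\mathbf 1\otimes\bar x^0$ is any point in consensus, and $\Delta=f(\bar x^0)$ is the initial gap. For $\rho\ge1$, the parameters of [1] are

$$\alpha=\frac{\lambda_{\min}(W)}{L\sqrt\rho},\qquad \sigma=\frac{\alpha}{40\sqrt d\,M\rho^3},\qquad K=\lceil\Delta\alpha^{-4}\rho^5\rceil .$$

Define the noise radius and the consensus radius by

$$\nu=\sigma(\sqrt{2\rho}+\sqrt d),\qquad \zeta=\frac{\alpha(D_*+\nu)}{1-\lambda_2-\alpha L}.$$

For large $\rho$,

$$\rho\asymp\alpha^{-2},\quad \sigma\asymp\alpha^7,\quad \nu\asymp\alpha^6,\quad 0<\zeta\le C\alpha,\quad K\ge c\Delta\alpha^{-14}.\tag{3}$$

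### B. Distributed Gradient Descent

Set

$$F(\hat x)=\sum_{i=1}^m f_i(\hat x_i),\qquad Q(\hat x)=F(\hat x)+\frac1{2\alpha}\hat x^\top(I-\hat W)\hat x .$$

Then $Q\ge F\ge0$ and $Q(\hat x^0)=\Delta$. One step of (1) with noise $\xi$ sends $\hat x$ to

$$\hat x^+=\hat W\hat x-\alpha(\nabla F(\hat x)+\xi)=\hat x-\alpha(\nabla Q(\hat x)+\xi).\tag{4}$$

The Hessian of $Q$ is $M$-Lipschitz. Since $\alpha L\le\lambda_{\min}(W)\le1$, it satisfies

$$-\alpha^{-1}I\preceq-LI\preceq\nabla^2Q\preceq\alpha^{-1}I.\tag{5}$$

With $g=\nabla Q(\hat x)$, Taylor's theorem therefore gives

$$Q(\hat x^+)-Q(\hat x)\le-\alpha g^\top(g+\xi)+\tfrac\alpha2\|g+\xi\|^2=\tfrac\alpha2\big(\|\xi\|^2-\|g\|^2\big).\tag{6}$$

### C. Other Useful Preliminary Results

A standard Gaussian vector $z\in\mathbb R^d$ satisfies $\mathbb P[\|z\|^2\ge d+2\sqrt{dt}+2t]\le e^{-t}$ for $t>0$ [13, Lemma 1]. Hence

$$\mathbb P[\|\xi^k\|>\nu]\le e^{-\rho}.\tag{7}$$

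Write a symmetric $d\times d$ matrix as $H=H_+-H_-$, where $H_\pm\succeq0$ and $H_+H_-=0$. Then

$$H_-H=-H_-^2,\qquad \|H_--H'_-\|\le\sqrt d\,\|H-H'\|.\tag{8}$$

For the inequality, note that $\operatorname{tr}[(H_+-H'_+)(H_--H'_-)]=-\operatorname{tr}(H_+H'_-)-\operatorname{tr}(H'_+H_-)\le0$. So $H\mapsto H_-$ is nonexpansive in the Frobenius norm.

## III. Main Results

The target set is

$$\mathcal S=\{\hat x:\ \|\nabla Q(\hat x)\|\le\nu,\ \ \nabla^2Q(\hat x)\succeq-\sqrt\alpha\,I\}.$$

The first lemma is deterministic and relates the network to the original objective. It is proved in Section IV-A.

**Lemma III.1.** *For large $\rho$, the following hold.*

*i) If $\|\Pi\hat x\|\le\zeta$ and $\|\xi\|\le\nu$, then $\|\Pi\hat x^+\|\le\zeta$ and*

$$\bar x^+=\bar x-\tfrac\alpha m\nabla f(\bar x)+O(\alpha^2).\tag{9}$$

*ii) If $\hat x\in\mathcal S$, then $Q(\hat x)\le C$ and*

$$\|\Pi\hat x\|\le\zeta,\qquad\|\nabla f(\bar x)\|\le C\alpha,\qquad\nabla^2f(\bar x)\succeq-C\sqrt\alpha\,I.\tag{10}$$

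Now let $\phi(w)=\sqrt{\nu^2+\|w\|^2}$, and define the potential and its exponential by

$$\Phi=Q-\alpha\,\phi\big((\nabla^2Q)_-\nabla Q\big),\qquad U=\exp(\Phi/\alpha^3).$$

The next lemma is the main step. It is proved in Section IV-B.

**Lemma III.2.** *Let $\rho$ be large and $\xi\sim\mathcal N(0,\sigma^2I_d)$. Then $\mathbb E\,U(\hat x^+)\le2U(\hat x)$ for every $\hat x$, and*

$$\mathbb E\,U(\hat x^+)\le(1-c\alpha^{10})\,U(\hat x)\qquad\text{for }\hat x\notin\mathcal S.$$

Iterating this inequality produces a good iterate late in the run. Let $N=\lceil\alpha^{-14}\rceil$ and $k_0=\max\{K-N,0\}$. The following lemma is proved in Section IV-C.

**Lemma III.3.** *For large $\rho$, with probability at least $1-e^{-\rho/2}$, some $\hat x^k$ with $k_0\le k\le K$ satisfies (10), and $\|\xi^l\|\le\nu$ for all $k_0\le l<K$.*

Both theorems hold on this event.

**Theorem III.1.** *Let Assumptions II.1–II.5 hold, let $\rho$ be large, and suppose $\Delta>0$, so that $K\ge1$. With probability at least $1-e^{-\rho/2}$, there is $k\in(0,K]$ such that*

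$$\Big\|\sum_i\nabla f_i(\hat x_i^k)\Big\|\le C\alpha,\qquad\sum_i\nabla^2f_i(\hat x_i^k)\succeq-C\sqrt\alpha\,I,\qquad\|\Pi\hat x^k\|\le\zeta .$$

*Proof.* Take $k$ from Lemma III.3. If $k=0$, Lemma III.1 i) gives $\|\Pi\hat x^1\|\le\zeta$ and $\bar x^1=\bar x^0+O(\alpha^2)$, so (10) also holds at $k=1$ with a larger $C$. Replacing $\bar x^k$ by $\hat x_i^k$ in the $i$-th summand changes the gradient and Hessian in (10) by $O(\zeta)=O(\alpha)$. ∎

**Theorem III.2.** *Let Assumptions II.1–II.6 hold and let $\rho$ be large. With probability at least $1-e^{-\rho/2}$, there is $x^\star\in\mathcal X^\star$ such that, for every agent $i$,*

$$\|\hat x_i^K-x^\star\|\le C\alpha,\qquad\|\hat x_i^K-\bar x^K\|\le\|\Pi\hat x^K\|\le\zeta .$$

*Proof.* By Assumption II.6, $\mathcal X^\star=\{\nabla f=0,\ \nabla^2f\succeq0\}$. This set is nonempty and compact by Assumption II.2. Hence there are $r,\mu_0>0$ such that $\nabla^2f\succeq\mu_0I$ within distance $r$ of $\mathcal X^\star$.

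For large $\rho$, (10) implies $\operatorname{dist}(\bar x,\mathcal X^\star)\le r$. Otherwise there is a sequence of violating points $\bar x$ with $\alpha\to0$. It is bounded because $\|\nabla f\|$ is coercive, and its limit points lie in $\mathcal X^\star$ by (10), a contradiction.

Take $k$ from Lemma III.3, and choose $x^\star\in\mathcal X^\star$ with $\|\bar x^k-x^\star\|\le r$. Strong convexity on the ball of radius $r$ about $x^\star$ gives

$$\|\bar x^k-x^\star\|\le\|\nabla f(\bar x^k)\|/\mu_0\le C\alpha .$$

By Lemma III.1 i), $\|\Pi\hat x^l\|\le\zeta$ for $k\le l\le K$, and (9) applies at each step from $k$ to $K$. The map $x\mapsto x-\frac\alpha m\nabla f(x)$ fixes $x^\star$, and on the ball its Jacobian lies between $0$ and $(1-\alpha\mu_0/m)I$. So, while $\bar x^l$ is in the ball,

$$\|\bar x^{l+1}-x^\star\|\le(1-\alpha\mu_0/m)\|\bar x^l-x^\star\|+C\alpha^2 .$$

Put $R=C\max\{1,m/\mu_0\}$, with $C$ valid in the last two displays. For large $\rho$ we have $R\alpha\le r$, and induction gives $\|\bar x^l-x^\star\|\le R\alpha$ for $k\le l\le K$. Thus $\|\hat x_i^K-x^\star\|\le R\alpha+\zeta=O(\alpha)$. ∎

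**Remark 1 (Comparison with [1]).** Let $\zeta_D$ denote $\zeta$ with $D$ in place of $D_*$. The main theorem [1, Theorem III.2] adds a local regularity assumption with a constant $\mu>0$. It asserts that, given $p\in(0,1)$, for all sufficiently large $\rho$,

$$\operatorname{dist}(\hat x_i^K,\mathcal X^\star)\le\frac{7\mu+5\sqrt mL}{\mu^2}\sqrt\alpha,\qquad\|\hat x_i^K-\bar x^K\|\le\zeta_D\tag{11}$$

hold for all $i$ with probability at least $1-p$.

Theorem III.2 gives the first inequality for any $\mu>0$, once $\rho$ is sufficiently large and at least $-2\ln p$. In the same way, Theorem III.1 gives the gradient and curvature tolerances $\sqrt{m\alpha}$ and $m\sqrt M\alpha^{1/4}$ of [1, Theorem III.1].

Our consensus bounds are exactly the printed ones whenever (2) holds with $D_*=D$, for example when $m\le3$. In general the printed ones are false, as Section V shows. The discrepancy arises in the proof of [1, Lemma III.1], where the norm of a stacked vector is bounded by the average of its block norms.

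**Remark 2 (Dimension).** The iteration count is that of [1]. For fixed $L$, $M$, and $\lambda_{\min}(W)$, the threshold and the constant $1/c$ in Lemma III.2 are polynomial in $d$, as its proof shows. The remaining thresholds also depend on the network and on the geometry of $f$.

## IV. Proofs

### A. Proof of Lemma III.1

The vector $\nabla F(\hat x)$ is within $L\|\Pi\hat x\|$ of $\nabla F(\mathbf 1\otimes\bar x)$. Apply $\Pi$ to (4) and use (2). For every $\hat x$ and every $\|\xi\|\le\nu$, this gives

$$\|\Pi\hat x^+\|\le(\lambda_2+\alpha L)\|\Pi\hat x\|+\alpha(D_*+\nu).\tag{12}$$

If $\|\Pi\hat x\|\le\zeta$, the right side is at most $\zeta$. Averaging (4) over the agents then gives (9), with error at most $\alpha(L\zeta+\nu)$. This proves i).

For $\hat x\in\mathcal S$, choose $\xi=-\nabla Q(\hat x)$, so that $\|\xi\|\le\nu$ and $\hat x^+=\hat x$. Then (12) rearranges to $\|\Pi\hat x\|\le\zeta$, and (9) gives $\|\nabla f(\bar x)\|\le C\alpha$.

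Testing $\nabla^2Q(\hat x)\succeq-\sqrt\alpha I$ on vectors $\mathbf 1\otimes v$ gives $\sum_i\nabla^2f_i(\hat x_i)\succeq-m\sqrt\alpha I$. Replacing each $\hat x_i$ by $\bar x$ costs at most $mM\zeta$, which proves (10).

Finally, $\|\bar x\|\le C$ by coercivity of $\|\nabla f\|$. Hence $\|\hat x\|\le C$ and $Q(\hat x)\le F(\hat x)+\zeta^2/(2\alpha)\le C$. ∎

### B. Proof of Lemma III.2

Write $g=\nabla Q(\hat x)$, $H=\nabla^2Q(\hat x)$, and $A=H_-$. Let $g^+$ and $A^+$ be the corresponding quantities at $\hat x^+$. By (5), $\|A\|\le L\le1/\alpha$.

*Step 1: the change in $\Phi$.* Let $s=\|g\|+\|\xi\|$, so that $\|\hat x^+-\hat x\|\le\alpha s$. By (5), (8), and Taylor's theorem,

$$\|g^+\|\le2s,\qquad\|A^+-A\|\le\sqrt dM\alpha s,\qquad\|g^+-g+\alpha H(g+\xi)\|\le\tfrac12M\alpha^2s^2 .$$

Since $AH=-A^2$, it follows that

$$\|A^+g^+-(u+h)\|\le3\sqrt dM\alpha s^2,\qquad\text{where }u=(I+\alpha A)Ag,\quad h=\alpha A^2\xi .$$

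Because $A\succeq0$, we have $\|u\|\ge\|Ag\|$, and so $\phi(u)\ge\phi(Ag)$. As $\phi$ is $1$-Lipschitz,

$$\phi(A^+g^+)-\phi(Ag)\ge J-3\sqrt dM\alpha s^2,\qquad\text{where }J=\phi(u+h)-\phi(u).$$

Combine this with (6) and $s^2\le2\|g\|^2+2\|\xi\|^2$. Once $24\sqrt dM\alpha\le1$, we obtain

$$\Phi(\hat x^+)-\Phi(\hat x)\le\alpha Y,\qquad\text{where }Y=\|\xi\|^2-\tfrac14\min\{\|g\|,\nu\}^2-J.\tag{13}$$

*Step 2: the mean of $Y$.* By convexity, $J_0=J-\nabla\phi(u)^\top h\ge0$. Since $\mathbb Eh=0$, we have $\mathbb EJ=\mathbb EJ_0\ge0$. Thus $\mathbb EY\le d\sigma^2=O(\alpha^{14})$ at every point. We claim that

$$\mathbb EY\le-c\alpha^{12}\qquad\text{for }\hat x\notin\mathcal S.\tag{14}$$

If $\|g\|>\nu$, then $\mathbb EY\le d\sigma^2-\nu^2/4$, and (14) follows from (3).

Otherwise $\|g\|\le\nu$, and $A$ has a unit eigenvector $v$ with eigenvalue greater than $\sqrt\alpha$. By (7), the event $\{|v^\top\xi|\ge\sigma,\ \|\xi\|\le\nu\}$ has probability at least $0.3-e^{-\rho}\ge1/4$. On this event,

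$$\|h\|\ge|v^\top h|\ge\alpha^2\sigma,\qquad\|u\|+\|h\|\le3L\nu .$$

On the segment from $u$ to $u+h$ we therefore have $\phi\le(1+3L)\nu$, and

$$\nabla^2\phi(w)=\frac{\phi(w)^2I-ww^\top}{\phi(w)^3}\succeq\frac{\nu^2}{\phi(w)^3}I\succeq\frac c\nu I .$$

So $J_0\ge c\|h\|^2/\nu$ on the event. Since $J_0\ge0$ everywhere, $\mathbb EJ\ge c\alpha^4\sigma^2/\nu\ge c\alpha^{12}$. Now $\mathbb EY\le d\sigma^2-\mathbb EJ$ gives (14).

*Step 3: exponentiation.* Write $\xi=\sigma z$. Since $|J|\le\|h\|\le\alpha L^2\|\xi\|$, (3) gives $|Y|/\alpha^2\le C\alpha^6(1+\|z\|^2)$. Also, $\mathbb E[(1+\|z\|^2)^2e^{t(1+\|z\|^2)}]$ is at most an absolute constant times $d^2$ for $0\le t\le1/(8d)$. Using (13) and $e^y\le1+y+y^2e^{|y|}$, we get, for large $\rho$,

$$\frac{\mathbb E\,U(\hat x^+)}{U(\hat x)}\le\mathbb E\,e^{Y/\alpha^2}\le1+\alpha^{-2}\,\mathbb EY+C\alpha^{12}.$$

Both assertions now follow from Step 2. ∎

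### C. Proof of Lemma III.3

Taking $\xi=0$ in (6) and using $Q\ge0$ gives $Q\ge\frac\alpha2\|\nabla Q\|^2$. Hence

$$Q\ge\Phi\ge\alpha\big(\tfrac12\|\nabla Q\|^2-L\|\nabla Q\|-\nu\big)\ge-C\alpha .$$

So $U\ge e^{-C/\alpha^2}$ everywhere and $U(\hat x^0)\le e^{\Delta/\alpha^3}$. By Lemma III.1 ii), $U\le e^{C/\alpha^3}$ on $\mathcal S$.

Put $U_k=U(\hat x^k)$, $\theta=1-c\alpha^{10}$, and $B=2e^{C/\alpha^3}$. Lemma III.2 gives $\mathbb EU_{k+1}\le\theta\,\mathbb EU_k+B$, and therefore $\mathbb EU_k\le\theta^kU_0+B/(1-\theta)$.

Let $\mathcal E$ be the event that $\hat x^k\notin\mathcal S$ for all $k_0\le k<K$. Conditioning successively at these times and applying Lemma III.2 gives

$$\mathbb E[U_K\mathbf 1_{\mathcal E}]\le\theta^{K-k_0}\,\mathbb EU_{k_0}\le\theta^KU_0+\frac{\theta^NB}{1-\theta}.$$

The last inequality holds because either $k_0=0$ or $K-k_0=N$. By (3), $\theta^K\le e^{-c\Delta/\alpha^4}$ and $\theta^N\le e^{-c/\alpha^4}$. With the bounds on $U$, this yields, for large $\rho$,

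$$\mathbb P[\mathcal E]\le e^{C/\alpha^2}\big(e^{-c\Delta/\alpha^4}+e^{-c/\alpha^4}\big).$$

Since $\rho\asymp\alpha^{-2}$, there is a constant $C_1$ such that $\mathbb P[\mathcal E]\le e^{-\rho}$ whenever $\Delta\ge C_1\alpha^2$. Outside $\mathcal E$, Lemma III.1 ii) provides the required iterate.

If $\Delta<C_1\alpha^2$, then $k_0=0$ for large $\rho$, and $\hat x^0$ itself satisfies (10). Indeed, $\Pi\hat x^0=0$. Since $F\ge0$ has an $L$-Lipschitz gradient,

$$\|\nabla Q(\hat x^0)\|=\|\nabla F(\hat x^0)\|\le\sqrt{2L\Delta}=O(\alpha),$$

which also bounds $\nabla f(\bar x^0)$. For every unit vector $v$,

$$0\le f(\bar x^0+\sqrt\alpha v)+f(\bar x^0-\sqrt\alpha v)\le2\Delta+\alpha\,v^\top\nabla^2f(\bar x^0)v+mM\alpha^{3/2},$$

which gives the Hessian bound.

Finally, apply (7) to the at most $N$ noise vectors with $k_0\le l<K$. The total failure probability is at most $(N+1)e^{-\rho}\le e^{-\rho/2}$ for large $\rho$. ∎

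## V. The Consensus Constant and an Example

### A. The Leading Term of the Consensus Error

Let $Z$ be the pseudoinverse of $I-\hat W$.

**Proposition V.1.** *On the event of Theorem III.2, with $b=\nabla F(\mathbf 1\otimes x^\star)$,*

$$\Pi\hat x^K=-\alpha Zb+O(\alpha^2).$$

*Proof.* The proof of Theorem III.2 shows that $\nabla F(\hat x^l)=b+O(\alpha)$ for $k\le l\le K$. In both cases of Section IV-C, $\nabla Q(\hat x^k)=O(\alpha)$. Since $\nabla f(x^\star)=0$, we have $(I-\hat W)Zb=\Pi b=b$. Hence $\varepsilon^l=\Pi\hat x^l+\alpha Zb$ satisfies

$$(I-\hat W)\varepsilon^k=\alpha\big(\nabla Q(\hat x^k)-\nabla F(\hat x^k)+b\big)=O(\alpha^2),\qquad\varepsilon^{l+1}=\hat W\varepsilon^l+O(\alpha^2).$$

These vectors lie in the range of $\Pi$, where $\hat W$ has norm $\lambda_2<1$. So $\varepsilon^K=O(\alpha^2)$. ∎

Since $\zeta_D/\alpha\to D/(1-\lambda_2)$, the printed consensus inequality in (11) holds on this event, for large $\rho$, if

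$$\max_i\|(Zb)_i\|<\frac D{1-\lambda_2}.\tag{15}$$

It fails if the reverse strict inequality holds. Apart from the case of equality, we thus recover (11) as printed whenever it is true.

### B. Quadratic Objectives on a Hypercube

Let $q$ be odd, and index $m=2^q$ agents by $i\in\{-1,1\}^q$. Set $w_{ii}=3/4$, set $w_{ij}=1/(4q)$ when $i$ and $j$ differ in one coordinate, and set the other weights to zero. For $T\subseteq\{1,\dots,q\}$, the vector $\chi_T(i)=\prod_{l\in T}i_l$ is an eigenvector of $W$ with eigenvalue $1-|T|/(2q)$. Take $n=1$ and

$$f_i(x)=\tfrac12(x+b_i)^2,\qquad b_i=\operatorname{sign}(i_1+\dots+i_q).$$

Assumptions II.1–II.6 hold with $L=M=1$ and $D=2$. Here $\mathcal X^\star=\{0\}$ and $D/(1-\lambda_2)=4q$.

The local regularity condition [1, Assumption II.8] holds too. It suffices that $\nabla^2F\succeq I$ everywhere, and that every $\hat x$ with $\|\Pi\hat x\|\le1$ and $|\sum_if_i'(\hat x_i)|\le1$ lies within a distance $\delta$ of a stationary point of $Q$, with $\delta$ independent of $\alpha$. Here $\nabla^2F=I$, and such points have norm at most $2$. The stationary point $-(I+\alpha^{-1}(I-W))^{-1}b$ has norm at most $\sqrt m$, so $\delta=2+\sqrt m$ works.

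Expand $b=\sum_{T\ne\emptyset}\beta_T\chi_T$, and put $\psi_q(t)=\sum_T\beta_Tt^{|T|}$. At the agent $i=(1,\dots,1)$,

$$(Zb)_i=2q\sum_{T\neq\emptyset}\frac{\beta_T}{|T|}=2q\int_0^1\frac{\psi_q(t)}t\,dt .$$

The number $\psi_q(t)$ is the expected sign of a sum of $q$ independent $\pm1$ variables of mean $t$. It is nonnegative on $[0,1]$. By the law of large numbers, it tends to $1$ as $q\to\infty$ for each $t\in(0,1]$. Fatou's lemma shows that the integral tends to infinity, so $(Zb)_i>4q$ for large $q$. For such a $q$, Proposition V.1 shows that the probability of (11) tends to **zero** as $\rho\to\infty$.

The same example contradicts the bound $\|\Pi\hat x^k\|\le\zeta_D$ in [1, Theorem III.1]. From $\hat x^0=0$,

$$\hat x^k=-\alpha\sum_{l=0}^{k-1}(W-\alpha I)^l(b+\xi^{k-1-l}),\qquad0\preceq W-\alpha I\preceq(1-\alpha)I .$$

With probability at least $1-Ke^{-\rho}\to1$, all $K$ noise vectors have norm at most $\nu$. Then $\|\Pi\hat x^k\|\ge2^{q/2}\alpha-\nu$ for every $k\in(0,K]$. This exceeds $\zeta_D$ when $q\ge11$ and $\rho$ is large.

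## VI. Conclusions and Discussion

The second-order guarantees for **NDGD** follow from a one-step drift inequality, a consensus recursion, and contraction of the average near a minimizer. The drift inequality uses only the Lipschitz continuity of $\nabla^2Q$, the bounds (5), and the scales of the parameters, so it also applies to centralized noisy gradient descent. The exponents were chosen to fit the parameters of [1]. We have not determined whether a similar potential can attain the best known centralized iteration bounds.
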